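\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\score}{score}

\title{Strategyproof and Envy-Free Chore Division for Piecewise Uniform Preferences and at Least 500 Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In chore division, an undesirable divisible resource must be shared out in full among players who disagree about which parts of it are costly. Francis gave a deterministic algorithm for piecewise uniform valuations that is strategyproof and proportional, and suspected that strategyproofness cannot be combined with envy-freeness. That combination was known only for two players. In this paper, I present a deterministic algorithm for piecewise uniform valuations that is strategyproof and exactly envy-free for every number $n\ge 500$ of players with equal workloads. It assigns all of the chores and gives each player finitely many intervals. It is not Pareto efficient, and the cases $3\le n<500$ remain open.
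\end{abstract}

\section{Introduction}

Cake cutting asks how to share a divisible good among $n$ players who value its parts differently. Chore division asks the same question about a burden. A division of chores is proportional if nobody believes they carry more than $\frac1n$ of the total cost. It is envy-free if nobody would rather do another player's share. Envy-freeness is the stronger condition. Procedures that achieve it for any number of honest players were given by \cite{peterson} and \cite{dehghani}.

An algorithm is strategyproof if no player can ever gain by reporting a false valuation. Fairness and strategyproofness are easy to combine when the resource is a fixed list of homogeneous items, since every item can be split evenly. They can also be combined in expectation by using randomness \citep{mossel,chen}. A deterministic algorithm on an interval has neither option. It must commit to actual pieces, and a player's true valuation may be concentrated on exactly those pieces. Indeed, \cite{bu} proved that no deterministic cake cutting algorithm for two players with piecewise constant valuations is strategyproof and proportional. \cite{sanpui} studies related impossibilities for chores under additional requirements such as connected pieces.

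Most positive results concern piecewise uniform valuations, in which each player's marginal value or cost is $0$ or $1$. For cake, \cite{chen} gave a strategyproof and envy-free algorithm for any number of players. It discards the cake that nobody wants, and chores cannot be discarded. \cite{bei} gave a strategyproof, envy-free and Pareto efficient chore division algorithm for two players. For more players they obtained proportionality when every player's costly chores form an initial interval, and they left envy-freeness open even in that case.

The closest earlier work is that of \cite{francis}. His split rulership algorithm is strategyproof, proportional and Pareto efficient for all piecewise uniform valuations and any number of players, and it allows unequal workloads. He notes that it is not envy-free, and suspects that envy-freeness and strategyproofness are incompatible for chores. To my knowledge, no algorithm for piecewise uniform valuations with both properties was known for any $n\ge3$.

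\subsection{My Results}

I strengthen the fairness guarantee of \cite{francis} from proportionality to envy-freeness for all but finitely many $n$.

\begin{thm}\label{thm:main}
For every $n\ge500$ there is a deterministic chore division algorithm for $n$ players with equal workloads and piecewise uniform valuations that is strategyproof, envy-free and anonymous. It assigns all of the chores, without overlap, and every player receives a finite union of intervals.
\end{thm}

The valuations may have any finite number of intervals, with arbitrary real endpoints, and neither strategyproofness nor envy-freeness is approximate. So the suspected incompatibility fails in Francis's model for every $n\ge500$. Anonymity marks a difference from two players, for whom \cite{bei} proved that no strategyproof and envy-free chore division algorithm is anonymous. Unlike the split rulership algorithm, the algorithm here is not Pareto efficient and does not handle unequal workloads.

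Three standard tools are used. Each player receives a cheapest piece from a menu fixed by the other players' reports, which is the usual route to strategyproofness \citep{hammond}. The menus are analyzed through maximal dyadic intervals, as in the stopping-time arguments of real analysis. The final assignment is found by a maximum flow, as it is in \cite{chen}. The work lies in designing menus from which all players can receive a cheapest piece at once.

\section{Preliminaries}

I use the model of \cite{francis}, with every workload equal to $\frac1n$. A \textit{segment} is a finite union of bounded intervals, and $|D|$ is the length of the segment $D$. Single points have no cost, so I identify segments that differ in finitely many points and take all intervals to have the form $[x,y)$.

A segment $C$ of chores is to be divided among players $P_1,\dots,P_n$. Player $P_i$ has a \textit{valuation set} $V_i\subseteq C$, which is a segment, and pays the cost $|D\cap V_i|$ for doing the chores $D$. An \textit{algorithm} is a function that takes $C,V_1,\dots,V_n$ to a partition of $C$ into segments $D_1,\dots,D_n$.

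An algorithm is \textit{envy-free} if always $|D_i\cap V_i|\le|D_j\cap V_i|$ for all $i$ and $j$. Summing over $j$ shows that it is then \textit{proportional}, meaning $|D_i\cap V_i|\le|V_i|/n$. It is \textit{strategyproof} if $|D_i\cap V_i|\le|D_i^*\cap V_i|$ whenever $D_i^*$ is what $P_i$ receives after replacing $V_i$ by another report. It is \textit{anonymous} if permuting the reports permutes the costs paid in the same way.

Fix a bounded interval $R\supseteq C$, depending only on $C$, and let $Z_i=R\setminus V_i$. Call $P_i$ \textit{willing} at the points of $Z_i$, and let $S(t)=\{i:t\in Z_i\}$. The \textit{level} of a point $t$ for $P_i$ is the number of other players willing there:
\[m_i(t)=|S(t)\setminus\{i\}|.\]
It does not depend on $V_i$. All points of $R\setminus C$ have level $n-1$.

A \textit{breakpoint} of $P_i$ is an interior point of $R$ at which the indicator function of $V_i$ jumps. A player \textit{varies} on an interval if they have a breakpoint in its interior. The \textit{cells} are $R$, its two halves, their halves, and so on. Any two cells are nested or disjoint.

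Integrals without a stated domain are over $R$. I write $a^+=\max(a,0)$. For numbers or functions $a_i$ indexed by the players, $a_I$ means $\sum_{i\in I}a_i$.

\section{The Quota Algorithm}

From now on $n\ge500$ and $L=\lfloor n/6\rfloor$, so $L\ge83$. Define two functions of the level.
\begin{center}
\begin{tabular}{ccccc}
\toprule
 & $m\le1$ & $2\le m\le L-1$ & $m=L$ & $m>L$\\
\midrule
$\alpha(m)$ & $1$ & $1/7$ & $1/7$ & $0$\\
$\gamma(m)$ & $4$ & $2/7$ & $1/7$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Each of $\alpha$, $\gamma$ and $\gamma-\alpha$ is nonnegative and nonincreasing. The \textit{quota} and the \textit{base density} of $P_i$ are
\[q_i=\frac1n\int\alpha(m_i(t))\,dt,\qquad g_i^0(t)=\frac{\gamma(m_i(t))}{n}.\]
Roughly, $P_i$ must do chores of total length $q_i$, and $g_i^0$ limits how much of the work in each place counts toward the quota. The limits are imposed on bins, which $P_i$ has some freedom to arrange.

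\paragraph{Tiles and bins.}
A cell is a \textit{plain tile} for $P_i$ if no other player varies on it. It is a \textit{split tile} for $P_i$ if exactly one point of its interior is a breakpoint of other players, and that point lies in its open middle half. Several players may share that point. It cuts the split tile into two \textit{sides}. A plain tile has one side, itself. No other player varies on a side, so each side has a single level.

Each side contains one \textit{bin}. If the tile is plain or the side has level $0$, the bin is the whole side. Otherwise the bin is the half of the tile contained in the side, if there is one, and if not it is the outer quarter of the tile contained in the side. Thus a bin is at least half as long as its side, and \textit{every bin of positive level is a cell}.

\paragraph{Layouts.}
A cell $Q$ is \textit{shiftable} for $P_i$ if exactly one other player $P_j$ varies on it, and $|Q\cap Z_j|\le|Q|/3$. The level $m_i$ is then constant on $Q\cap V_j$, and is higher by one on $Q\cap Z_j$.

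A \textit{layout} for $P_i$ consists of a finite partition of $R$ into tiles, together with a family of disjoint shiftable cells, each a union of these tiles. The members of this family are the \textit{shift cells}. The layout determines a density $g_i^1$, which equals $g_i^0$ outside the shift cells. On a shift cell $Q$ with varying player $P_j$, it is zero on $Q\cap Z_j$ and constant on $Q\cap V_j$, with $\int_Qg_i^1=\int_Qg_i^0$.

The \textit{capacity} $\capa(b)$ of a bin $b$ is the integral of $g_i^1$ over its side. The capacities therefore add up to $\int g_i^0$. Let $g_i$ equal $\capa(b)/|b|$ on each bin $b$, and zero off the bins. Since $\gamma$ is nonincreasing,
\begin{equation}\label{eq:dens}
g_i^1\le\tfrac32g_i^0\le\frac6n,\qquad g_i\le2g_i^1\le3g_i^0\le\frac{12}n<1.
\end{equation}
A shift takes nothing from level $0$ and adds nothing to level $L$, so
\begin{equation}\label{eq:ends}
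g_i^1\ge\frac4n\ \text{ at level }0,\qquad g_i^1\le\frac1{7n}\ \text{ at level }L.
\end{equation}

\paragraph{Acceptable segments.}
The score of a segment $D$ in a layout is
\[\score(D)=\sum_{\text{bins }b}\min\bigl(\capa(b),|D\cap b|\bigr).\]
Call $D$ \textit{acceptable} for $P_i$ if its score is at least $q_i$ in some layout for $P_i$. Which segments are acceptable depends only on the other players' reports.

Let $h_i$ be the largest score of $Z_i$ over all layouts for $P_i$, and call a layout attaining it \textit{optimal}. Set
\[c_i=(q_i-h_i)^+.\]

\paragraph{The algorithm.}
The \textit{quota algorithm} returns a partition of $C$ in which every $D_i$ is acceptable for $P_i$ and $|D_i\cap V_i|=c_i$. Such a partition is constructed in Theorem~\ref{thm:feasible}. The choices in that construction may be made by any fixed rule.

The rules have the following purposes. If $Z_j$ occupies only a small part of one of $P_j$'s bins, then $P_j$ may need all of that part. Shift cells let the other willing players move out of the way at no loss. Bins of positive level are cells so that these moves do not interfere with one another. Bins of level $0$ reach all the way to the breakpoints so that the chores everybody dislikes can be assigned in finitely many pieces.

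I first check that $h_i$ is well defined. Call a side in a layout for $P_i$ \textit{mixed} if $P_i$ varies on it. A side $W$ that is not mixed contributes exactly $\int_{W\cap Z_i}g_i^1$ to the score of $Z_i$, because $\capa(b)\le|b|$.

\begin{lem}\label{lem:opt}
Every cell can be partitioned into finitely many tiles for $P_i$, all as short as desired. An optimal layout exists, and $h_i\ge\int_{Z_i}g_i^0$.
\end{lem}

\begin{proof}
If a point is not an endpoint of any cell, its binary expansion relative to $R$ changes digit infinitely often. It therefore lies in the open middle half of arbitrarily short cells. Surround each such breakpoint of the other players by a very short cell of this kind. Cut the rest into cells so short that the remaining breakpoints of the other players are endpoints. This proves the first claim.

Choose a cell length $\delta$ such that each cell of length $\delta$ has at most one breakpoint in its interior, counting those of all players. There are finitely many possibilities for the tiles and shift cells longer than $\delta$. Fix one. The remaining choices are made independently in the cells $Q$ of length $\delta$ that are not inside a longer tile, so it suffices to find a best choice in each.

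If no other player varies on $Q$, then $Q$ contains no shift cell. Using $Q$ as a single plain tile is best, since merging bins cannot lower the score. If another player has a breakpoint $x$ inside $Q$, then no side in $Q$ is mixed, and $Q$ contributes $\int_{Q\cap Z_i}g_i^1$ whatever the tiling. There is at most one shift cell within $Q$, since it must have $x$ in its interior. There is at most one candidate of each length, and its effect on the score tends to zero with its length. Having no shift cell within $Q$ is also allowed, so a best choice exists.

For the last claim, use no shift cells and tiles of length at most $\delta$. Then only plain tiles can have mixed sides. A plain tile $b$ contributes
\[\min(\capa(b),|b\cap Z_i|)\ge\capa(b)\frac{|b\cap Z_i|}{|b|}=\int_{b\cap Z_i}g_i^0.\qedhere\]
\end{proof}

\subsection{Envy-Freeness}

\begin{lem}\label{lem:other}
If $D$ is acceptable for $P_j$ and $i\ne j$, then $|D\cap V_i|\ge c_i$.
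\end{lem}

\begin{proof}
Take a layout for $P_j$ in which $D$ has score at least $q_j$. Each of its sides lies in $V_i$ or in $Z_i$, so
\[q_j\le|D\cap V_i|+\int_{Z_i}g_j^1.\]
On a shift cell, either $P_i$ does not vary, or capacity is moved from $Z_i$ to $V_i$. Hence $\int_{Z_i}g_j^1\le\int_{Z_i}g_j^0$, and
\[n|D\cap V_i|\ge\int_{V_i}\alpha(m_j)-\int_{Z_i}(\gamma-\alpha)(m_j).\]
On $V_i$ we have $m_j\le m_i$, and on $Z_i$ we have $m_j\ge m_i$. Both $\alpha$ and $\gamma-\alpha$ are nonincreasing, so replacing $m_j$ by $m_i$ cannot increase the right side. By Lemma~\ref{lem:opt},
\[|D\cap V_i|\ge q_i-\int_{Z_i}g_i^0\ge q_i-h_i.\]
The left side is also nonnegative.
\end{proof}

\begin{thm}\label{thm:ef}
For $n\ge500$, the quota algorithm is envy-free and anonymous.
\end{thm}

\begin{proof}
Player $P_i$ pays $c_i$, and by Lemma~\ref{lem:other} would pay at least $c_i$ for any other player's segment. The definition of $c_i$ uses $V_i$ and the other reports, but not the numbering of the players.
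\end{proof}

\subsection{Strategyproofness}

\begin{lem}\label{lem:own}
If $D$ is acceptable for $P_i$, then $|D\cap V_i|\ge c_i$.
\end{lem}

\begin{proof}
In a layout that makes $D$ acceptable,
\[q_i\le\score(D)\le\score(Z_i)+|D\cap V_i|\le h_i+|D\cap V_i|.\qedhere\]
\end{proof}

\begin{thm}\label{thm:sp}
For $n\ge500$, the quota algorithm is strategyproof.
\end{thm}

\begin{proof}
A false report by $P_i$ does not change which segments are acceptable for $P_i$. It therefore yields an acceptable segment, whose true cost is at least $c_i$ by Lemma~\ref{lem:own}. The true report yields cost exactly $c_i$.
\end{proof}

\subsection{Feasibility}

It remains to construct the partition. I first choose convenient optimal layouts, then assign the chores that players do at no cost, and finally distribute the costs $c_i$.

Sort the points by the number of willing players:
\begin{align*}
K&=\{t:|S(t)|=0\}, & A&=\{t:|S(t)|=1\}, & B&=\{t:|S(t)|=2\},\\
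E'&=\{t:2\le|S(t)|\le L-1\}, & E&=\{t:2\le|S(t)|\le L\}, & H&=\{t:|S(t)|=L+1\}.
\end{align*}
Note that $B\subseteq E'\subseteq E$. Put $M=K\cup A$ and $A_i=A\cap Z_i$. For $P_i$, the points of level $0$ form $K\cup A_i$. The points of level at most $1$ form $M\cup(B\cap Z_i)$, and those of level at most $L$ form $M\cup E\cup(H\cap Z_i)$. In particular,
\begin{equation}\label{eq:quota}
nq_i=|M|+\tfrac67|B\cap Z_i|+\tfrac17|E|+\tfrac17|H\cap Z_i|.
\end{equation}

Call a split tile of $P_i$ \textit{special} if it has a mixed side or meets $A_i$. Call a cell \textit{critical} for $P_i$ if it is shiftable for $P_i$ and contained in $Z_i$.

\begin{lem}\label{lem:normal}
There are optimal layouts for all players, and a segment $N$, such that for every $i$:
\begin{enumerate}
\item[(a)] every split tile of $P_i$ that is not special lies in $N$;
\item[(b)] $|N|\le|b\cap A_i|/n$ for every bin $b$ of $P_i$ that meets $A_i$;
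\item[(c)] no shift cell of $P_i$ is contained in $V_i$;
\item[(d)] if $Q$ is critical for $P_i$, with varying player $P_j$, then $g_i=0$ on $Q\cap Z_j$.
\end{enumerate}
\end{lem}

\begin{proof}
Begin with any optimal layouts. Subdivide each split tile that is not special into very short tiles, of which at most one is split. No new side is mixed, so the score is unchanged. Let $N$ be the union of the new split tiles of all players. The bins of $P_i$ that meet $A_i$ have not been touched, so (a) and (b) hold if the new tiles are short enough. The tiles and bins are now fixed.

Delete the shift cells contained in $V_i$. This gives (c) and does not affect the score of $Z_i$.

Next consider the maximal critical cells for $P_i$. They are disjoint and each contains a breakpoint, so there are finitely many. Whenever such a cell $Q$ is a union of tiles and is not contained in a shift cell, delete the shift cells inside $Q$ and make $Q$ a shift cell. Since $Q\subseteq Z_i$, it contributes $\int_Qg_i^0$ to the score both before and after. Thus the layout is still optimal, and (c) still holds.

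It suffices to check (d) for a maximal critical cell $Q$. If $Q$ lies in a shift cell, the other player varying on that cell is $P_j$, and (d) follows from the definition of $g_i^1$.

Otherwise $Q$ lies strictly inside a tile $T$. As $P_j$ varies on $Q$, the tile is split at a point $x$ interior to $Q$. The set $Q\cap Z_j$ lies in one side of $T$. That side is contained in $Z_j$ and so has positive level. Its bin $b$ is a half or a quarter of $T$, and $x$ is not interior to $b$. If $b$ met $Q$, we would therefore have $b\subsetneq Q\subsetneq T$. Then $|Q\cap Z_j|\ge|b|\ge|Q|/2$, although $Q$ is shiftable. So $b$ misses $Q$, and $g_i=0$ on $Q\cap Z_j$.
\end{proof}

Fix these layouts for the rest of the section. The next lemma shows that few players behave unusually at any one point.

\begin{lem}\label{lem:overlap}
Each point $t$ lies in
\begin{enumerate}
\item[(a)] mixed sides of at most two players;
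\item[(b)] shift cells on which their owner varies, for at most two players;
\item[(c)] special tiles of at most four players.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Among the breakpoints of all players, consider the last one at or before $t$ and the first one after $t$. If a mixed side of $P_i$ contains $t$, one of these two points is interior to it, and so is a breakpoint of $P_i$ alone.

(b) The cells in question are nested. All their owners vary on the largest one, and exactly two players vary on that cell.

(c) Let $T$ be a largest special tile containing $t$. Say it belongs to $P_i$ and is split at $x$. Suppose another player $P_k$ has a special tile $T'\subseteq T$. If $T'$ meets $A_k$, then on one side of $T$ the only willing player other than $P_i$ is $P_k$. This allows at most two values of $k$. If $T'$ has a mixed side, then $P_k$ has a breakpoint interior to that side. This breakpoint must be $x$, and no other player shares it. This allows at most one more value of $k$.
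\end{proof}

For a bin $b$ of $P_i$, let $y_i(b)=\min(\capa(b),|b\cap Z_i|)$, so that $h_i=\sum_by_i(b)$. Let $\lambda_i$ be the part of this sum that comes from bins of level at most $1$, and let $\lambda=\sum_i\lambda_i$.

\begin{lem}\label{lem:low}
We have $n\lambda\le18|M|+12|B|$ and $n\lambda\le n|A|+48|B|$.
\end{lem}

\begin{proof}
By \eqref{eq:dens}, $\lambda_i$ is at most $6/n$ times the total length of $P_i$'s sides of level at most $1$ that meet $Z_i$. A point of $B$ lies in such sides only for its two willing players. A point of $M$ lies in such sides for at most one willing player and, by Lemma~\ref{lem:overlap}(a), at most two others. This gives the first bound.

For the second, spread $y_i(b)$ uniformly over $b\cap Z_i$ for each bin $b$ of level at most $1$. This gives a density $z_i\le1$ with integral $\lambda_i$. Call a cell $Q$ \textit{rich} if it meets $B$, only two players are willing anywhere in it, and $|Q\setminus K|\ge|Q|/4$. Every bin of $P_i$ that has level $1$ and meets $Z_i$ is a rich cell. So outside the maximal rich cells, $\sum_iz_i$ is at most the indicator function of $A$.

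Let $Q$ be a maximal rich cell, with willing players $P_i$ and $P_j$. I claim that
\begin{equation}\label{eq:rich}
\int_Qz_i\le\frac{24}n|Q\setminus K|.
\end{equation}
If $Q$ is a union of $P_i$'s tiles, the left side is at most $\int_Qg_i^1\le6|Q|/n$, and the claim follows.

Otherwise $Q$ lies strictly inside a tile $T$ of $P_i$. Since $Q$ meets $B$, the tile has a side $W$ on which $P_j$ is the only other willing player. This side misses $K$ and has length more than $|T|/4$. If $T$ were plain, or its other side had level $0$, then $T$ would be rich, contrary to maximality. So $T$ has a second side, on which the set of other willing players is neither empty nor $\{j\}$. A third player is willing throughout that side. Hence $Q\subseteq W$, and $Q$ misses $K$. If $z_i$ is not zero on $Q$, the bin $b$ of $W$ is rich and meets $Q$, so $b\subseteq Q$. Then $\int_Qz_i\le\capa(b)\le12|Q|/n$, which proves \eqref{eq:rich}.

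The same bound holds for $P_j$, and $Q\setminus K\subseteq A\cup B$. Summing over the maximal rich cells, which are disjoint, and using $48\le n$ gives $\lambda\le|A|+48|B|/n$.
\end{proof}

\paragraph{The chores done at no cost.}
Choose numbers $0\le y_i'(b)\le y_i(b)$ with
\[\sum_by_i'(b)=\min(h_i,q_i)=q_i-c_i,\]
such that $y_i'(b)=y_i(b)$ on bins of level $L$, and $y_i'(b)\ge|b\cap A_i|/n$ on bins of level $0$. This is possible because, by \eqref{eq:ends}, each required lower bound is at most $y_i(b)$, and the lower bounds add up to at most
\[\frac{|\{t:m_i(t)=L\}|}{7n}+\frac{|A_i|}n\le q_i.\]

Define a density $0\le u_i\le1$, supported in $Z_i$, with integral $y_i'(b)$ on each bin $b$ and zero off the bins. On a bin of positive level, make it constant on $b\cap Z_i$. On a bin of level $0$, make it the indicator function of a segment of $b\cap A_i$ that contains $N\cap b\cap A_i$. Lemma~\ref{lem:normal}(b) allows this.

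Put $u=\sum_iu_i$. On $M$, the function $u$ is the indicator function of a segment $F$, and
\begin{equation}\label{eq:F}
N\cap A\subseteq F\subseteq A,\qquad |F|\le\frac{12}n|M|.
\end{equation}
For the length bound, note that a point of $M$ lies in a side of $P_i$ that has level $0$ and meets $A_i$ for at most two values of $i$. On $K$ this follows from Lemma~\ref{lem:overlap}(a), and on $A$ only one player has level $0$. Now apply \eqref{eq:dens}.

\paragraph{The unused capacity.}
For each bin $b$ of $P_i$, spread $\capa(b)-y_i(b)$ uniformly over $b\cap V_i$. This amount is zero when $b\subseteq Z_i$. Call the resulting density $r_i$, and put $r=\sum_ir_i$. The density $r_i$ is supported in $V_i\cap(M\cup E)$. Since $\capa(b)\le|b|$, we have $r_i\le g_i$, with equality on bins contained in $V_i$.

\begin{lem}\label{lem:regular}
At each point of $M\setminus F$, all but at most nine players have $r_i=4/n$. Hence, for every set $I$ of players,
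\[\frac{4(|I|-9)}n\le r_I\le\frac{4|I|+72}n\qquad\text{on }M\setminus F.\]
\end{lem}

\begin{proof}
Let $t\in M\setminus F$. Exclude the player willing at $t$, if there is one, and the at most eight players counted in Lemma~\ref{lem:overlap}. Let $P_i$ be any other player. Their side containing $t$ lies in $V_i$, and by Lemma~\ref{lem:normal}(c) it is not in a shift cell. If $t\in K$, the side has level $0$. If $t\in A\setminus F$, then $t\notin N$, so the tile is plain by Lemma~\ref{lem:normal}(a). Either way the side is its own bin, and $r_i(t)=g_i^0(t)=4/n$. The excluded players have $0\le r_i\le12/n$.
\end{proof}

Call a bin $b$ of $P_j$ \textit{scarce} if it has positive level and $0<|b\cap Z_j|\le|b|/3$. Let $X$ be the union of the sets $E\cap b\cap Z_j$ over all players $P_j$ and their scarce bins $b$.

\begin{lem}\label{lem:collide}
We have $u\le1$ everywhere, $r\le1$ on $E$, and $u+r\le1$ on $E\setminus X$. Moreover,
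\[\int_{X\cap B}u\le\frac{18}n|M|,\qquad\int_{X\setminus B}u\le\frac2n|E'|.\]
\end{lem}

\begin{proof}
A bin of positive level is a cell on which only its owner can vary. So the bins of positive level on which their owners vary are pairwise disjoint, even across different players. These include all scarce bins.

We already know that $u\le1$ on $M$. Let $t\notin M$. Every player has positive level at $t$, and at most two have level $1$. By \eqref{eq:dens},
\[r(t)\le\sum_ig_i(t)\le\frac67+\frac{24}n\le1.\]

Suppose $t\in b\cap Z_j$ for a scarce bin $b$ of $P_j$. Any other player $P_i$ willing at $t$ is willing throughout $b$, so $b$ is critical for $P_i$. Lemma~\ref{lem:normal}(d) gives $g_i(t)=0$, and hence $u_i(t)=0$. Thus $u(t)=u_j(t)\le1$.

Suppose instead that $t$ lies in no such set. Then $u_i(t)+r_i(t)\le g_i(t)$ for every player, except possibly one player $P_j$ who varies on their bin containing $t$. For that player the sum is at most $3g_j(t)$, because either $t\in V_j$ or $Z_j$ fills more than a third of the bin. Therefore
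\[u(t)+r(t)\le\frac67+\frac{48}n\le1.\]

Finally, a scarce bin $b$ of $P_j$ with level $m$ satisfies
\[\int_{b\cap Z_j}u\le\capa(b)\le\frac{3\gamma(m)}n|b|\le\frac{9\gamma(m)}{2n}|b\cap V_j|.\]
There are $m$ willing players on $b\cap V_j$ and $m+1$ on $b\cap Z_j$. Summing over scarce bins with $m=1$ gives the first integral bound. Summing over those with $2\le m\le L-1$ gives the second.
\end{proof}

So the chores done at no cost fit together. The next two lemmas show that the costs $c_i$ are large enough to cover $K$, and small enough to fit into the chores that remain.

\begin{lem}\label{lem:cover}
For every set $I$ of players, with complement $J$,
\[c_J+\int_K\min(1,r_I)\ge|K|.\]
\end{lem}

\begin{proof}
If $|I|\ge n/4+9$, then $r_I\ge1$ on $K$ by Lemma~\ref{lem:regular}, and we are done. So assume $|I|<n/4+9$. Then $r_I\le2$ on $K$, and $|J|>3n/4-9$. As $n\ge500$, this gives
\begin{equation}\label{eq:J}
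|J|\ge3(L+2),\qquad\frac{|J|-6}7\ge48,\qquad|J|-18\ge\frac n2.
\end{equation}

The integral $\int_Kr_i$ is the unused capacity of $P_i$'s bins of level $0$. By \eqref{eq:ends} it is at least $4|K|/n-\lambda_i$. Since $\min(1,r_I)\ge r_I/2$ on $K$,
\begin{equation}\label{eq:coverI}
n\int_K\min(1,r_I)\ge2|I||K|-n\lambda_I.
\end{equation}

For $j\in J$, let $U_j$ be the union of $P_j$'s sides that meet $Z_j$ and have level between $2$ and $L$. Then $U_j\subseteq E\cup(H\cap Z_j)$. By \eqref{eq:dens} and \eqref{eq:ends},
\[n(h_j-\lambda_j)\le n\int_{U_j}g_j^1\le\tfrac37|E\cap U_j|+\tfrac17|H\cap Z_j|.\]
Combining this with $c_j\ge q_j-h_j$ and \eqref{eq:quota},
\[n(c_j+\lambda_j)\ge|M|+\tfrac17|E|-\tfrac37|E\cap U_j|.\]
A point of $E$ lies in $U_j$ for at most $L$ willing players and, by Lemma~\ref{lem:overlap}(a), at most two others. A point of $B$ lies in $U_j$ for at most two players in all, because its willing players have level $1$. Summing over $J$ and using \eqref{eq:J},
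\[n(c_J+\lambda_J)\ge|J||M|+48|B|.\]
Adding \eqref{eq:coverI},
\[n\Bigl(c_J+\int_K\min(1,r_I)\Bigr)\ge|J||M|+2|I||K|+48|B|-n\lambda.\]

If $2|K|\ge|M|$, the second bound of Lemma~\ref{lem:low} shows that the right side is at least $n|M|-n|A|=n|K|$. If $2|K|<|M|$, the first bound shows that it is at least $(|J|-18)|M|\ge n|M|/2\ge n|K|$.
\end{proof}

\begin{lem}\label{lem:pack}
For every set $I$ of players,
\[c_I\le\int\min(1-u,r_I).\]
\end{lem}

\begin{proof}
Removing players with $c_i=0$ leaves the left side unchanged and cannot increase the right side. So assume $c_i=q_i-h_i>0$ for every $i\in I$. Then
\begin{equation}\label{eq:slack}
\int r_i=\int g_i^0-h_i=c_i+s_i,\qquad\text{where }s_i=\frac1n\int(\gamma-\alpha)(m_i).
\end{equation}

Let $\kappa_i$ be the total capacity of $P_i$'s bins of level at most $1$. Let $G_i$ be the set of points of level $2$ whose capacity $P_i$'s layout shifts to level $1$. Then
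\[n\kappa_i=4|M|+4|B\cap Z_i|+\tfrac27|G_i|.\]
In a shift cell, the part that loses capacity is at most half as long as the part that receives it. So $|G_i|\le\frac12(|M|+|B\cap Z_i|)$.

Also $G_i\subseteq E'$, and a point belongs to $G_i$ for at most three players. Indeed, if three players are willing at a point of $G_i$, then $P_i$ is one of them. If two are willing, then $P_i$ is not. In that case $P_i$ varies on the shift cell by Lemma~\ref{lem:normal}(c), and Lemma~\ref{lem:overlap}(b) applies. We obtain
\begin{equation}\label{eq:kappa}
n\kappa_i\le\tfrac{29}7\bigl(|M|+|B\cap Z_i|\bigr),\qquad n\kappa_I\le4|I||M|+9|E'|.
\end{equation}

\medskip\noindent\textit{Case 1: $|I|\le2n/5$.}
By Lemma~\ref{lem:regular}, $r_I\le2$ on $M\setminus F$. For $i\in I$, define
\[\rho_i=\begin{cases}(1-u)r_i/2&\text{on }M,\\(1-u)r_i&\text{on }X,\\r_i&\text{elsewhere.}\end{cases}\]
Together with Lemma~\ref{lem:collide}, this gives $\rho_I\le\min(1-u,r_I)$ everywhere. Now use $\int_Mr_i\le\kappa_i$ and $r_i\le12/n$, followed by \eqref{eq:F}, \eqref{eq:kappa} and Lemma~\ref{lem:collide}:
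\begin{align*}
n\int(r_i-\rho_i)&\le\frac{n\kappa_i}2+12\Bigl(|F|+\int_Xu\Bigr)\\
&\le\tfrac{29}{14}\bigl(|M|+|B\cap Z_i|\bigr)+\frac{360}n|M|+\frac{24}n|E'|\\
&\le3|M|+\tfrac{20}7|B\cap Z_i|+\tfrac17|E'|\ \le\ ns_i.
\end{align*}
By \eqref{eq:slack}, $\int\rho_i\ge c_i$. Summing over $I$ settles this case.

\medskip\noindent\textit{Case 2: $|I|>2n/5$.}
Let $J$ be the complement of $I$, and let $\Omega=\int(r_I+u-1)^+$. By \eqref{eq:slack},
\[\int\min(1-u,r_I)=c_I+s_I-\Omega,\]
so we must show that $\Omega\le s_I$.

Lemma~\ref{lem:regular} gives $r_I\ge1$ on $M\setminus F$, so $r_I+u\ge1$ throughout $M$. Outside $M$, Lemma~\ref{lem:collide} shows that the integrand of $\Omega$ is at most $u$ on $X$ and is zero elsewhere. Write $\ell_i=\int_{M\cup B}u_i$, which is the sum of $y_i'(b)$ over $P_i$'s bins of level at most $1$. Then
\[\Omega\le\int_Mr_I+\ell_I+\ell_J-|M|+\frac2n|E'|.\]
Since $\int_Mr_i+\ell_i\le\kappa_i$, inequality \eqref{eq:kappa} gives
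\[n\Omega\le3|I||M|-|J||M|+n\ell_J+11|E'|.\]
The value of $(\gamma-\alpha)(m_i)$ is $3$ on $M$ and at least $\frac17$ on $E'$. At a point of $E\setminus E'$ it is $\frac17$ for each of the $L$ willing players. As $|I|>200$,
\[ns_I\ge3|I||M|+28|E'|+\tfrac17(L-|J|)^+|E\setminus E'|.\]
It is therefore enough to prove
\begin{equation}\label{eq:goal}
n\ell_J-|J||M|\le17|E'|+\tfrac17(L-|J|)^+|E\setminus E'|.
\end{equation}

If $|J|\ge18$, this follows from $\ell_J\le\lambda$ and the first bound of Lemma~\ref{lem:low}.

Suppose $|J|\le17$. For $j\in J$, let $Y_j$ be the sum of $y_j(b)$ over $P_j$'s bins of level $L$. We chose $y_j'=y_j$ on those bins, so $\ell_j\le q_j-Y_j$.

Before shifting, the capacity at level $L$ is at least $|H\cap Z_j|/(7n)$. Shifts remove at most $|E|/(14n)$ of it, because the receiving parts have level $L-1$, lie in $E$, and are at least twice as long as the parts that lose capacity. The unused capacity at level $L$ is at most $2|E|/(7n)$, because there $r_j$ is supported in $E$ and $r_j\le2g_j^1\le2/(7n)$. Thus
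\[nY_j\ge\tfrac17|H\cap Z_j|-\tfrac5{14}|E|.\]
With \eqref{eq:quota}, this gives $n\ell_j\le|M|+|B\cap Z_j|+\frac12|E|$. Summing over $J$,
\[n\ell_J-|J||M|\le2|B|+\tfrac{17}2|E|\le\tfrac{21}2|E'|+\tfrac{17}2|E\setminus E'|.\]
Since $(L-|J|)/7\ge66/7>17/2$, inequality \eqref{eq:goal} follows.
\end{proof}

\begin{thm}\label{thm:feasible}
For $n\ge500$ and any valuation sets, there is a partition of $C$ into segments $D_1,\dots,D_n$ such that each $D_i$ is acceptable for $P_i$ and $|D_i\cap V_i|=c_i$.
\end{thm}

\begin{proof}
The functions $u_i$ and $r_i$ are step functions with finitely many steps. They vanish outside $C$, where every level exceeds $L$. Cut $C$ into finitely many intervals $\tau$ on which $S$ and all these functions are constant.

Form a network with a source, a node for each player, a node for each interval, and a sink. The arc from the source to $P_i$ has capacity $c_i$. The arc from $P_i$ to $\tau$ has capacity $\int_\tau r_i$. The arc from $\tau$ to the sink has capacity $\int_\tau(1-u)$, which is nonnegative by Lemma~\ref{lem:collide}. Among cuts that place the players $I$ with the source and the remaining players $J$ with the sink, the least capacity is
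\[c_J+\int\min(1-u,r_I).\]
By Lemma~\ref{lem:pack} and the max-flow min-cut theorem \citep{ford}, a maximum flow has value $\sum_ic_i$.

Apply the same theorem to the subnetwork that keeps only the intervals in $K$, where $u=0$. By Lemma~\ref{lem:cover}, some flow saturates every arc from these intervals to the sink. Among the flows in the full network with this property, take one of greatest value. It has no augmenting path, since augmenting along a simple path never reduces the flow on an arc into the sink. So it is a maximum flow.

Dividing the flow from $P_i$ to $\tau$ by $|\tau|$ gives step functions $x_i$ with
\[0\le x_i\le r_i,\qquad\int x_i=c_i,\qquad u+\sum_ix_i\le1,\]
and with equality in the last inequality on $K$.

From each interval $\tau$, give each $P_i$ a subinterval of length $\int_\tau(u_i+x_i)$, choosing these subintervals to be disjoint. If part of $\tau$ is left over, then $\tau$ is not in $K$, and that part goes to a player who is willing on $\tau$. This partitions $C$ into segments $D_i$.

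Since $u_i$ is supported in $Z_i$ and $x_i$ in $V_i$, we have $|D_i\cap V_i|=\int x_i=c_i$. For each bin $b$ of $P_i$, we have
\[\int_b(u_i+x_i)\le y_i'(b)+\capa(b)-y_i(b)\le\capa(b).\]
We may take the intervals $\tau$ fine enough that each lies inside or outside every bin, and then also $\int_b(u_i+x_i)\le|D_i\cap b|$. The score of $D_i$ is therefore at least
\[\int(u_i+x_i)=(q_i-c_i)+c_i=q_i.\qedhere\]
\end{proof}

Theorems~\ref{thm:ef}, \ref{thm:sp} and~\ref{thm:feasible} together prove Theorem~\ref{thm:main}.

\section{Discussion}

For piecewise uniform valuations, strategyproof and envy-free chore division is now known to be possible for $n=2$ and for $n\ge500$. I do not know what happens in between. The constant $500$ has not been optimized. However, the proof needs the players who behave unusually at a point to be a small minority, so that the others can make room for them. Three players seem to call for a different idea.

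The quota algorithm is not Pareto efficient. If $V_1$ is empty and every other valuation set is $C$, each of the other players pays $|C|/n$, although $P_1$ could do everything at no cost. Handing such chores to a willing player afterwards can produce segments that are not acceptable, so the proof of strategyproofness would no longer apply. Whether strategyproofness, envy-freeness and Pareto efficiency can hold together for chores is open for every $n\ge3$.

As in \cite{francis}, the algorithm is a function of the complete reported valuations. I claim no bound on its running time and no implementation by cut and evaluate queries. It would also be interesting to extend the result to unequal workloads, or to valuations with more than one positive marginal cost.

\end{document}
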